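\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coroll}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The value function of horizontal mean curvature flow]{The value function of horizontal mean curvature flow: minimality, selection and a sharp comparison theorem.}
\author{Claude}
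\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the level set equation of horizontal mean curvature flow for any family of smooth vector fields whose controlled diffusion has Lipschitz coefficients. The data are continuous and have a finite limit at infinity. We prove that the stochastic value function of Dirr, Dragoni and von Renesse is the least viscosity solution. It is also the supremum of the subsolutions with local spatial modulus $o(r\log(1/r))$, and the limit as $\eta\uparrow0$ of the solutions with a forcing term $\eta|Du|$. A solution with that modulus, if it exists, is the only solution. For all but countably many $\eta$, the solution of the forced problem is unique and continuous almost everywhere. Examples with affine H\"ormander vector fields show that $o$ cannot be replaced by $O$ in the supremum formula, and that smooth data may admit no continuous solution.
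\end{abstract}
\maketitle

\section{Introduction.}

A hypersurface of Euclidean space which moves by mean curvature may pinch off in finite time. The level set method of Chen, Giga and Goto \cite{CGG} and of Evans and Spruck \cite{ES} continues the motion past such singularities by solving a degenerate parabolic equation in the viscosity sense. The method rests on a comparison principle, which gives uniqueness, continuity and the convergence of approximations. It also identifies the solution with the value function of the stochastic control problems of Buckdahn, Cardaliaguet and Quincampoix \cite{BCQ} and of Soner and Touzi \cite{ST}.

In a sub-Riemannian geometry one differentiates only along given vector fields $X_1,\dots,X_m$ on $\R^n$. With $\cX u=(X_1u,\dots,X_mu)$, the level set equation becomes
\begin{equation}\label{hmcf}
u_t=|\cX u|\sum_{i=1}^m X_i\Big(\frac{X_iu}{|\cX u|}\Big).
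\end{equation}
It is singular wherever $\cX u=0$. This happens even on smooth level sets, at their characteristic points, and there the Euclidean proof of comparison breaks down.

Dirr, Dragoni and von Renesse \cite{DDR} obtained existence without comparison. They considered horizontal Brownian motions $\xi$ starting from $x$, from which a controller removes one direction of diffusion, and set
\[
V(t,x)=\inf\ \esssup\ g(\xi_t),
\]
where the infimum is over the controls. Their main theorem \cite[Theorem 5.1]{DDR} states that $V$ is a lower semicontinuous viscosity solution of \eqref{hmcf}. It assumes that the fields satisfy H\"ormander's condition, that the diffusion has Lipschitz coefficients, and that $g$ is bounded and H\"older continuous. The theorem does not say which solution $V$ is, how it is related to other constructions, or whether a continuous solution exists.

The uniqueness results in the literature use a group structure. Capogna and Citti \cite{CC} treat special data in Carnot groups. Ferrari, Liu and Manfredi \cite{FLM} treat axisymmetric solutions in the Heisenberg group. Baspinar and Citti \cite{BC} give a uniqueness theorem for continuous solutions in step two Carnot groups and in $SE(2)$, with a different condition at characteristic points. De Zan and Soravia \cite{DS} compare several notions of solution in step two groups. The stochastic approach is developed further in \cite{DDG,Gr}, and \cite{BFF,CNP} contain recent constructions in the Heisenberg group. For general vector fields we know of no published characterization of $V$.

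Here we give such a characterization. We keep the Lipschitz assumption, and we need no group structure, rank condition or H\"ormander condition. Let $g$ be continuous, with a finite limit at infinity. Our main result, Theorem \ref{main}, shows that
\begin{align*}
V&=\min\{\text{supersolutions}\}\\
&=\sup\{\text{subsolutions with local spatial modulus }o(r\log(1/r))\}\\
&=\lim_{\eta\uparrow0}u_\eta .
\end{align*}
Here $u_\eta$ is any solution of \eqref{hmcf} with the Euclidean forcing term $\eta|Du|$ added to the right-hand side. The limit as $\eta\downarrow0$ is the greatest solution. If one solution has the modulus above, then it equals $V$ and there is no other, even among discontinuous solutions. With no regularity assumption at all, we prove that the forced problem has an almost everywhere unique and almost everywhere continuous solution for every $\eta$ outside a countable set. That set does not depend on $g$.

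Three examples, all with affine H\"ormander vector fields, mark the limits of the theory. In the first, a smooth datum admits no continuous solution on any time interval. Thus the existence theorem of \cite{DDR} cannot be upgraded to continuous solutions by any construction. In the second, a subsolution with modulus $O(r\log(1/r))$ exceeds $V$, so the modulus in the supremum formula is sharp. In the third, the countable exceptional set contains $0$.

The main tool is a local comparison theorem which holds for all smooth vector fields. We double the variables and add a third variable $h\in\R^m$ for the horizontal displacement between the two points. The two horizontal gradients are then different, but they are almost related by a rotation, the Cayley transform of a matrix of commutators. For this rotation the leading second order terms cancel. The penalization in $h$ is nearly flat at $h=0$ and steepens logarithmically, which leaves an error of order $1/\log(1/\eps)$ at scale $\eps$.

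Several ingredients are borrowed. The approximation of the essential supremum by $L^p$ norms comes from \cite{BCQ,DDR}. Minimality follows quickly from it, and is close to the viability theorem of \cite{BPQR}. Test functions which are flat at the singular set go back to \cite{CGG,ES}, and test functions with unequal horizontal gradients appear in \cite{BC}. Matching two tangent planes by an isometry is familiar from the Riemannian theory \cite{Il}, and logarithmic cut-offs are classical. A small perturbation of the velocity is the usual way to reach the extremal solutions of an ordinary differential equation; for fronts, compare \cite{BS}. The counting argument is the one which shows that only countably many level sets can fatten.

Section 2 fixes the notion of generalized evolution. In Section 3 we introduce the control problem and prove minimality. Section 4 contains the comparison theorem, Section 5 the main theorem, and Section 6 the examples. The second order computation behind the comparison theorem is in the Appendix.

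\section{Horizontal operators and generalized evolutions.}

Let $X_1,\dots,X_m$, $m\ge2$, be smooth vector fields on $\R^n$, and let $\sigma$ be the $m\times n$ matrix with rows $X_i$. For $h\in\R^m$ we write $X_h=\sum_ih_iX_i$. We set
\[
\cX u=\sigma Du,\qquad (\cX^2u)_{ij}=\tfrac12(X_iX_ju+X_jX_iu),\qquad \nabla_XY=DY\,X,
\]
so that $[X,Y]=\nabla_XY-\nabla_YX$. For statements on the whole space we assume that
\begin{equation}\tag{H}\label{H}
X_i\ \text{ and }\ \nabla_{X_i}X_j+\nabla_{X_j}X_i\ \text{ are globally Lipschitz for all }i,j.
\end{equation}
This is the Lipschitz assumption of \cite{DDR}, imposed on the drift for every control.

For $q\in\R^m\setminus\{0\}$ and a symmetric $m\times m$ matrix $S$, let
\[
F(q,S)=\tr S-\frac{\langle Sq,q\rangle}{|q|^2},
\]
which is the trace of $S$ on $q^\perp$. At $q=0$ its semicontinuous envelopes are
\[
F^*(0,S)=\tr S-\lambda_{\min}(S),\qquad F_*(0,S)=\tr S-\lambda_{\max}(S).
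\]
We abbreviate $F(\cX\varphi,\cX^2\varphi)$ to $F[\varphi]$. For $\eta\in\R$ we consider the equation
\begin{equation}\tag{$E_\eta$}
u_t=F[u]+\eta|Du|.
\end{equation}
Equation $(E_0)$ is \eqref{hmcf}. We fix $T\in(0,\infty)$ and write $Q=[0,T)\times\R^n$.

\begin{defi}\label{def}
A locally bounded upper semicontinuous function $u$ is a \emph{subsolution} of $(E_\eta)$ in an open set if $\varphi_t\le F^*[\varphi]+\eta|D\varphi|$ at every local maximum of $u-\varphi$, for every $\varphi\in C^2$. \emph{Supersolutions} are lower semicontinuous and satisfy $\varphi_t\ge F_*[\varphi]+\eta|D\varphi|$ at local minima.

Let $g$ be bounded and continuous. A subsolution of the \emph{Cauchy problem} $(C_\eta)$ is a bounded upper semicontinuous function on $Q$ which is a subsolution for $t>0$ and satisfies $u(0,\cdot)\le g$. Supersolutions of $(C_\eta)$ are defined symmetrically. A bounded function $u$ is a \emph{solution} of $(C_\eta)$ if its envelopes $u^*$ and $u_*$ are, respectively, a subsolution and a supersolution of $(C_\eta)$.
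\end{defi}

For $\eta=0$ these are the viscosity inequalities of \cite[Definitions 3.2 and 5.1]{DDR}. We use three standard properties; see \cite{CIL,Gi}.

\begin{enumerate}
\item[(V1)] The upper envelope of the supremum of a locally bounded family of subsolutions is a subsolution. If $u_j$ are locally uniformly bounded subsolutions of $(E_{\eta_j})$ and $\eta_j\to\eta$, their upper half-relaxed limit is a subsolution of $(E_\eta)$.
\item[(V2)] If $u$ is a subsolution, so are $\theta(u)$, for $\theta$ continuous and nondecreasing, and $\one_{\{u\ge c\}}$, for $c\in\R$.
\item[(V3)] $u$ is a subsolution of $(E_\eta)$ if and only if $-u$ is a supersolution of $(E_{-\eta})$.
\end{enumerate}

For smooth $\theta$ with $\theta'>0$, (V2) follows from the chain rule. The other cases follow from (V1); for the indicator function use $\theta_j(s)=(1+e^{-j-j^2(s-c)})^{-1}$. By (V3), every statement on subsolutions has a counterpart for supersolutions.

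We denote by $C_{\lim}(\R^n)$ the space of continuous functions with a finite limit $g(\infty)$ at infinity. It is separable in the uniform norm.

\begin{lemma}[Barriers]\label{barriers}
Assume \eqref{H}. Let $g$ be bounded and continuous, $x_0\in\R^n$ and $\delta,\eta_0>0$. There are constants $A,B$ such that every subsolution $u$ of $(C_\eta)$ with $|\eta|\le\eta_0$ satisfies $u\le\sup g$ and
\begin{equation}\label{bar0}
u(t,x)\le g(x_0)+\delta+A(|x-x_0|^2+Bt)\qquad\text{for }|x-x_0|\le1 .
\end{equation}
If $g\in C_{\lim}(\R^n)$, the constants can be chosen so that also
\begin{equation}\label{barinf}
u(t,x)\le g(\infty)+\delta+Ae^{Bt}(1+|x|^2)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Call a smooth function $\varphi$ strict if $\varphi_t>F^*[\varphi]+\eta_0|D\varphi|$. By Definition \ref{def}, if $u$ lies below a strict function on the parabolic boundary of a bounded cylinder, it lies below it inside.

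Let $\psi=1+|x|^2$. Since the $X_i$ are Lipschitz, $|D\psi^{\pm1}|+|\cX^2\psi^{\pm1}|\le C\psi^{\pm1}$. Hence, for $B$ large, $c+e^{Bt}(A\psi^{-1}+\kappa\psi)$ is strict for all $A\ge0$ and $\kappa>0$. Take either $c=\sup g$ and $A=0$, or $c=g(\infty)+\delta$ and $A$ large. Letting $\kappa\to0$ gives $u\le\sup g$ and \eqref{barinf}.

For $A$ large, the right-hand side of \eqref{bar0} exceeds $g$ at $t=0$ and exceeds $\sup g$ for $|x-x_0|=1$. For $B$ large it is strict.
\end{proof}

By \eqref{bar0}, the operations in (V1) preserve the initial inequality $u(0,\cdot)\le g$.

\section{Controlled diffusions and the value function.}

\subsection{The control problem.}
In this section we assume \eqref{H}. Let $\cP$ be the compact convex set of symmetric $m\times m$ matrices $P$ with $0\le P\le I$ and $\tr P=m-1$. If $q\ne0$, the only $P\in\cP$ with $Pq=0$ is the orthogonal projection onto $q^\perp$. Therefore, for all $q$,
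\begin{equation}\label{Fmin}
F_*(q,S)=\min\{\tr(PS):\ P\in\cP,\ Pq=0\}.
\end{equation}

Let $\eta\le0$. A control consists of a filtered probability space, an $m$-dimensional Brownian motion $B$, and predictable processes $P_s\in\cP$ and $\beta_s\in\R^n$ with $|\beta_s|\le|\eta|$. The controlled path solves the It\^o equation
\[
d\xi_s=\sqrt2\,\sigma^T(\xi_s)P_s^{1/2}dB_s+\Big(\sum_{i,j}(P_s)_{ij}\nabla_{X_i}X_j(\xi_s)+\beta_s\Big)ds,\qquad\xi_0=x .
\]
Its generator is $\tr(P\cX^2\varphi)+\langle\beta,D\varphi\rangle$. We define
\begin{equation}\label{value}
V_\eta[g](t,x)=\inf\ \esssup\ g(\xi_t),\qquad V=V_0[g],\qquad W=-V_0[-g].
\end{equation}
Up to time reversal, $V$ is the value function of \cite{DDR}, whose control is $\nu=P^{1/2}$.

We use two classical facts about controlled diffusions with Lipschitz coefficients and a compact control set.

\begin{enumerate}
\item[(S1)] Let $f$ be bounded and Lipschitz. Then $U(t,x)=\inf\dE f(\xi_t)$ is continuous on $Q$ and Lipschitz in $x$, uniformly in $t$. It is a viscosity solution of
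\[
U_t=\min_{P\in\cP}\tr(P\cX^2U)+\eta|DU|,\qquad U(0,\cdot)=f,
\]
and it lies below every bounded lower semicontinuous supersolution of this problem. See \cite[Chapter 4]{YZ} and \cite[Section 4.4]{Ph}.
\item[(S2)] For fixed $(t,x)$, the set of laws of $\xi_t$ is weakly compact. See \cite{ENJ,HL}. The convexity needed there holds because the covariance and the drift are affine in $(P,\beta)$.
\end{enumerate}

\subsection{Minimality.}

\begin{prop}\label{minimal}
Assume \eqref{H}. Let $g$ be bounded and continuous and let $\eta\le0$. Then $V_\eta[g]$ is a lower semicontinuous solution of $(C_\eta)$, and it lies below every supersolution. It is the increasing limit of continuous subsolutions which are Lipschitz in $x$. The infimum in \eqref{value} is attained.
\end{prop}

\begin{proof}
Choose bounded Lipschitz functions $g_j\uparrow g$ and, following \cite{BCQ,DDR}, put
\[
v_j(t,x)=\frac1j\log\inf\dE\,e^{jg_j(\xi_t)} .
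\]
By Jensen's inequality, $v_j\le v_{j+1}\le V_\eta[g]$. Fix $(t,x)$ and let $c=\lim_jv_j(t,x)$. By (S2) there are laws $\mu_j$ of $\xi_t$ with $\|e^{g_j}\|_{L^j(\mu_j)}\le e^c$, and a subsequence converges to another such law $\mu$. For $k,l\le j$ we have $\|e^{g_l}\|_{L^k(\mu_j)}\le e^c$. Letting $j$, then $k$, then $l$ tend to infinity gives $g\le c$ $\mu$-almost everywhere. Thus $v_j\uparrow V_\eta[g]$, and $\mu$ is optimal.

By (S1), $v_j$ is continuous, Lipschitz in $x$, and a viscosity solution of
\begin{equation}\label{Ej}
v_t=F_j(\cX v,\cX^2v)+\eta|Dv|,\qquad F_j(q,S)=\min_{P\in\cP}\big(\tr(PS)+j\langle Pq,q\rangle\big).
\end{equation}
The $F_j$ are continuous, and $F_j\uparrow F_*$ by \eqref{Fmin} and the compactness of $\cP$. Hence each $v_j$ is a subsolution of $(C_\eta)$. By (V1) and \eqref{bar0}, so is $(V_\eta[g])^*$.

For $j\ge k$, $v_j$ is a supersolution of the $k$-th equation \eqref{Ej}. The same holds for the increasing limit $V_\eta[g]$. Letting $k\to\infty$ shows that $V_\eta[g]$ is a supersolution of $(C_\eta)$.

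Finally, any supersolution $v$ of $(C_\eta)$ is a supersolution of \eqref{Ej}. Applying (S1) to $e^{jv}$ gives $v\ge v_j$ for every $j$.
\end{proof}

By (V3), problem $(C_\eta)$ also has a solution for $\eta>0$, and $W$ is both a solution and the greatest subsolution of $(C_0)$. Hence every solution $u$ of $(C_0)$ satisfies
\begin{equation}\label{sandwich}
V\le u_*\le u^*\le W .
\end{equation}

\section{Comparison for general vector fields.}

This section is local and does not use \eqref{H}.

\begin{defi}
Let $O\subset\R^n$ be open. A function $u$ on $(0,T)\times O$ belongs to the class $\cL$ if, for every compact set $K\subset(0,T)\times O$,
\[
\omega_K(r):=\sup\{|u(t,x)-u(t,x')|:\ (t,x),(t,x')\in K,\ |x-x'|\le r\}=o\Big(r\log\frac1r\Big)
\]
as $r\to0$. Distances are Euclidean.
\end{defi}

\begin{teo}\label{comparison}
Let $X_1,\dots,X_m$ be smooth and let $O\subset\R^n$ be bounded and open. Let $u$ and $-v$ be bounded and upper semicontinuous on $[0,T)\times\overline O$. Suppose that, in $(0,T)\times O$, $u$ is a subsolution of $(E_\eta)$ and $v$ is a supersolution of $(E_{\eta'})$. Suppose also that $u\le v$ on the parabolic boundary. Then $u\le v$ in each of the following cases:
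\begin{enumerate}
\item[(i)] $\eta<\eta'$;
\item[(ii)] $\eta=\eta'$, and $u$ or $v$ belongs to $\cL$.
\end{enumerate}
\end{teo}

We first construct the test function. For small $\eps>0$ set
\[
\gamma=\frac{2\pi}{\log(1/\eps)},\qquad r_0=\frac{\eps}{\gamma^2},\qquad \ell(r)=1+\frac12\log\Big(1+\frac{r^2}{r_0^2}\Big),
\]
and define $r_1>r_0$ by $\gamma\ell(r_1)=\pi/2$. Then $r_0^2+r_1^2=r_0^2e^{\pi/\gamma-2}$. So, for small $\eps$,
\begin{equation}\label{scales}
r_0^2+r_1^2\le\eps^{3/2}\gamma^{-4}\le\gamma\eps,\qquad r_1+\eps\le\gamma .
\end{equation}
For $0\le r<r_1$, and for $h\in\R^m$ with $|h|<r_1$, put
\[
\Lambda(r)=\tan(\gamma\ell(r)),\qquad\chi(h)=\int_0^{|h|}s\Lambda(s)\,ds .
\]
The function $\chi$ is smooth and nonnegative, and it tends to $+\infty$ as $|h|\to r_1$. Moreover
\begin{equation}\label{Lambda}
\Lambda\ge\gamma,\qquad\Lambda\le2\gamma\ \text{ on }[0,r_0],\qquad0\le r\Lambda'\le\gamma(1+\Lambda^2).
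\end{equation}
The test function is
\[
G(x,y,h)=\frac{|z|^2}{2\eps}+\chi(h),\qquad\text{where}\quad z=x-y-X_h\Big(\frac{x+y}2\Big).
\]

\begin{lemma}\label{key}
Given a closed ball $\cB\supset O$ and $\eta_0>0$, there is $C$ such that the following holds for all small $\eps$. Let $u$ be a subsolution of $(E_\eta)$ and $v$ a supersolution of $(E_{\eta'})$ in $(0,T)\times O$, with $|\eta|,|\eta'|\le\eta_0$. Let $L>0$ and $\phi\in C^2(0,T)$. Suppose that
\[
u(t,x)-v(t,y)-LG(x,y,h)-\phi(t)
\]
has a local maximum at a point where $|z|\le\eps$. Then, at that point,
\[
\chi(h)\le\frac\eps8\qquad\text{and}\qquad\phi'(t)\le L\Big(C\gamma+(\eta-\eta')\frac{|z|}{\eps}\Big).
\]
\end{lemma}

The lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{comparison}]
\emph{Case (i).} Suppose that $c=u(t_1,x_1)>v(t_1,x_1)=c'$, and fix $t_2\in(t_1,T)$. Let $A=\{u\ge c\}$ and $B=\{v\le c'\}$. These sets are closed in $[0,T)\times\overline O$, and $A\cap B$ misses the parabolic boundary. By compactness there is $\rho>0$ such that
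\begin{equation}\label{inside}
(t,x)\in A,\ \ (t,y)\in B,\ \ t\le t_2,\ \ |x-y|\le\rho\quad\Longrightarrow\quad t\ge\rho\ \text{ and }\ x,y\in O .
\end{equation}
For $t\in[0,t_2]$ define
\[
d(t)=\min\Big\{\frac\eps2,\ \inf\{G(x,y,h):\ (t,x)\in A,\ (t,y)\in B,\ |h|<r_1\}\Big\}.
\]
The function $d$ is lower semicontinuous, and $d(t_1)=0$. If $d(t)<\eps/2$, the infimum is attained at a point with $|z|<\eps$. There $|x-y|\le\eps+Cr_1\le\rho$ for small $\eps$. By \eqref{inside}, $x$ and $y$ lie in $O$, and $d=\eps/2$ on $[0,\rho)$.

Let $\phi\in C^2$, and let $d-\phi$ have a local minimum at $t\in(0,t_2)$. If $d(t)=\eps/2$, then $\phi$ has a local maximum at $t$, so $\phi'(t)=0$. Otherwise the function
\[
(s,x,y,h)\longmapsto\one_A(s,x)-(1-\one_B)(s,y)-G(x,y,h)+\phi(s)
\]
has a local maximum at $s=t$ and a point attaining $d(t)$. By (V2) and (V3), $\one_A$ is a subsolution of $(E_\eta)$ and $1-\one_B$ is a supersolution of $(E_{\eta'})$. Lemma \ref{key} gives
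\[
\phi'(t)\ge(\eta'-\eta)\frac{|z|}\eps-C\gamma,\qquad\frac{|z|^2}{2\eps}\ge d(t)-\frac\eps8 .
\]
Take $\eps$ so small that $C\gamma\le\min\{1,(\eta'-\eta)/2\}$. Then $\phi'(t)\ge-1$ in all cases. If $\eps/4<d(t)<\eps/2$, then $|z|\ge\eps/2$, and so $\phi'(t)\ge0$.

A lower semicontinuous viscosity supersolution of $f'=0$ on an open interval is nondecreasing. Hence $d(t)+t$ is nondecreasing, and $d$ is nondecreasing on every open interval where $d>\eps/4$. Let $t_*\le t_1$ be the first time at which $d\le\eps/4$. The second property gives $d=\eps/2$ on $[0,t_*)$. The first then gives $d(t_*)=\eps/2$, a contradiction.

\emph{Case (ii).} Suppose that $u>v$ somewhere. For small $\delta>0$ and $\phi(t)=\delta/(T-t)$, the function $u-v-\phi$ has a positive maximum $M$. Its maximum points form a compact subset of $(0,T)\times O$. Let $K\subset(0,T)\times O$ be a compact neighbourhood of that set. Let $\omega_K$ be the modulus of whichever of $u,v$ lies in $\cL$, and put
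\[
L=1+\frac{4\omega_K(\eps)}\eps,\qquad\Psi=u(t,x)-v(t,y)-LG(x,y,h)-\phi(t).
\]
The function $\Psi$ attains its maximum, which is at least $M$ because $G(x,x,0)=0$. At a maximum point $|z|^2\le C\eps$, so $x-y\to0$ as $\eps\to0$. By semicontinuity, $(t,x)$ and $(t,y)$ accumulate only at maximum points of $u-v-\phi$. For small $\eps$, their $\eps$-neighbourhoods therefore lie in $K$.

We claim that $|z|\le\eps$. Otherwise replace $x$ by $x-\eps z/|z|$ if $u\in\cL$, or $y$ by $y+\eps z/|z|$ if $v\in\cL$. The new value $z'$ satisfies
\[
|z'|\le|z|-\eps+Cr_1\eps\le|z|-\eps/2 .
\]
Thus $G$ decreases by at least $\eps/4$, and $\Psi$ increases by at least $L\eps/4-\omega_K(\eps)>0$. This is impossible, and the claim follows. Lemma \ref{key} now gives
\[
\frac{\delta}{T^2}\le\phi'(t)\le C\gamma L=C\gamma+8\pi C\,\frac{\omega_K(\eps)}{\eps\log(1/\eps)} .
\]
The right-hand side tends to $0$ with $\eps$, a contradiction.
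\end{proof}

Evans and Spruck \cite{ES} and Capogna and Citti \cite{CC} use a weaker condition where $\cX\varphi=0$. They require only that the viscosity inequality hold with $\tr S-\langle S\nu,\nu\rangle$ in place of $F$, where $S=\cX^2\varphi$, for some $|\nu|\le1$. The equivalence of the two definitions is left open in \cite[Section 3]{DDR}. In step two Carnot groups it follows from \cite[Theorem 3.3]{DS}.

\begin{coroll}\label{equiv}
For all smooth vector fields and all $\eta$, the two definitions give the same subsolutions and the same supersolutions.
\end{coroll}

\begin{proof}
The weaker definition replaces $F^*(0,S)$ and $F_*(0,S)$ by the maximum and the minimum of $\tr S-\langle S\nu,\nu\rangle$ over $|\nu|\le1$. The resulting operators are still semicontinuous and positively homogeneous. In the proof of Lemma \ref{key}, the values at $q=0$ enter only in Step 4, which applies to them unchanged. So Theorem \ref{comparison}(ii) holds for the weaker notion.

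Let $u$ be a subsolution in the weaker sense. Suppose that $u-\varphi$ has a strict local maximum, equal to $0$, at a point where $\varphi_t>F^*[\varphi]+\eta|D\varphi|$. In a small cylinder around that point, and for small $\delta>0$, the function $\varphi-\delta$ is a $C^2$ supersolution which lies above $u$ on the parabolic boundary. Then $u\le\varphi-\delta$ in the cylinder, a contradiction. Supersolutions are treated symmetrically.
\end{proof}

\section{Characterization of the value function.}

We can now state the main result.

\begin{teo}\label{main}
Let $X_1,\dots,X_m$ be smooth vector fields on $\R^n$ which satisfy \eqref{H}, and let $g\in C_{\lim}(\R^n)$. Let $V$ and $W$ be defined by \eqref{value}.
\begin{enumerate}
\item[(a)] $V$ and $W$ are solutions of $(C_0)$. The function $V$ is the least supersolution, and $W$ is the greatest subsolution.
\item[(b)] At every point of $Q$,
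\[
V=\sup\{u:\ u\in\cL\text{ is a subsolution of }(C_0)\}.
\]
If some solution of $(C_0)$ belongs to $\cL$, then it is the only solution, and $V=W$ is continuous.
\item[(c)] Problem $(C_\eta)$ has a solution for every $\eta\in\R$. For any choice of solutions $u_\eta$ we have $u_\eta^*\le(u_{\eta'})_*$ whenever $\eta<\eta'$, and at every point of $Q$
\[
V=\lim_{\eta\uparrow0}u_\eta,\qquad W=\lim_{\eta\downarrow0}u_\eta .
\]
\item[(d)] There is a countable set $N\subset\R$ and, for each $\eta\notin N$, a Lebesgue null set $Z_\eta\subset Q$, with the following property. For $\eta\notin N$, all solutions of $(C_\eta)$ coincide and are continuous at every point of $Q\setminus Z_\eta$. The sets $N$ and $Z_\eta$ do not depend on $g$.
\end{enumerate}
\end{teo}

\begin{rem}
For $\eta<0$ outside $N$, part (d) says that the value function $V_\eta[g]$ is continuous almost everywhere, and is the only solution up to a null set. The regularity hypothesis in (b) can sometimes be read off from \eqref{value}. For instance, take a step two Carnot group, as in \cite{BC}, and let $g$ be Lipschitz and constant outside a compact set. Then the translation argument of \cite[Lemma 4.4]{DDR} shows that $V$ is locally Lipschitz in $x$. We do not characterize the vector fields for which $V\in\cL$.
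\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) and the existence statement in (c) follow from Proposition \ref{minimal} and (V3).

Next we extend Theorem \ref{comparison} to the Cauchy problem. Let $u$ be a subsolution of $(C_\eta)$ and $v$ a supersolution of $(C_{\eta'})$, and let $\delta>0$. By \eqref{barinf} and its counterpart for $v$, we have $u-3\delta\le v$ for large $|x|$, uniformly in $t$. Apply Theorem \ref{comparison} on large balls and let $\delta\to0$. We obtain
\begin{equation}\label{global}
u\le v\ \text{ in }Q\qquad\text{if }\eta<\eta',\text{ or if }\eta=\eta'\text{ and one of }u,v\text{ lies in }\cL .
\end{equation}

(b) By \eqref{global}, every subsolution in $\cL$ lies below $V$. By Proposition \ref{minimal}, $V$ is an increasing limit of such subsolutions. This proves the formula. If a solution $u$ lies in $\cL$, then so do $u^*$ and $u_*$. Hence \eqref{global} gives $W\le u_*\le u^*\le V$. By \eqref{sandwich}, all solutions coincide and are continuous.

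(c) The ordering follows from \eqref{global}. In particular $u_\eta\le V$ for $\eta<0$. As $\eta\uparrow0$, the lower semicontinuous functions $(u_\eta)_*$ increase, so their pointwise limit equals their lower half-relaxed limit. This limit is a supersolution of $(C_0)$ by (V1), and so it is at least $V$ by (a). The limit as $\eta\downarrow0$ follows by symmetry.

(d) Let $\overline u_\eta[g]$ be the supremum of all subsolutions of $(C_\eta)$, and let $\underline u_\eta[g]$ be the infimum of all supersolutions. By (V1) and Lemma \ref{barriers}, the upper envelope of $\overline u_\eta[g]$ is again a subsolution. Hence $\overline u_\eta[g]$ is upper semicontinuous, and likewise $\underline u_\eta[g]$ is lower semicontinuous. For every solution $u$ of $(C_\eta)$ and every $\eta'>\eta$, we get from \eqref{global} that
\begin{equation}\label{chain}
\underline u_\eta[g]\le u_*\le u^*\le\overline u_\eta[g]\le\underline u_{\eta'}[g].
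\end{equation}
Let $\mu$ be a finite measure on $Q$ with the same null sets as Lebesgue measure. By \eqref{chain}, the open intervals
\[
\Big(\int\underline u_\eta[g]\,d\mu,\ \int\overline u_\eta[g]\,d\mu\Big),\qquad\eta\in\R,
\]
are pairwise disjoint. They are therefore empty for $\eta$ outside a countable set $N(g)$.

Let $(g_j)$ be dense in $C_{\lim}(\R^n)$, and put
\[
N=\bigcup_jN(g_j),\qquad Z_\eta=\bigcup_j\big\{\underline u_\eta[g_j]<\overline u_\eta[g_j]\big\}.
\]
For $\eta\notin N$, the set $Z_\eta$ is null. Adding a constant preserves $(E_\eta)$, so the maps $g\mapsto\overline u_\eta[g]$ and $g\mapsto\underline u_\eta[g]$ are $1$-Lipschitz in the uniform norm. Thus $\underline u_\eta[g]=\overline u_\eta[g]$ on $Q\setminus Z_\eta$ for every $g\in C_{\lim}(\R^n)$. The conclusion follows from \eqref{chain}.
\end{proof}

Part (c) also links $V$ with Riemannian approximations, of the kind used in \cite{CC,Gr}.

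\begin{coroll}
Under the assumptions of Theorem \ref{main}, let $u_{\eta,\kappa}$ be any solution of $(C_\eta)$ for the family $X_1,\dots,X_m,\kappa\partial_1,\dots,\kappa\partial_n$, where $0<\kappa\le1$. Then, at every point of $Q$,
\[
V=\lim_{\eta\uparrow0}\ \liminf_{\kappa\to0}u_{\eta,\kappa}=\lim_{\eta\uparrow0}\ \limsup_{\kappa\to0}u_{\eta,\kappa}.
\]
\end{coroll}

\begin{proof}
The proof of Lemma \ref{barriers} uses only that the fields are Lipschitz, so its bounds are uniform in $\kappa$. For the enlarged family, the second order term in the viscosity inequalities has the form $\tr S_\kappa-\langle S_\kappa\nu_\kappa,\nu_\kappa\rangle$, with $\nu_\kappa$ a unit vector of $\R^{m+n}$. Along convergent test points, $S_\kappa\to\operatorname{diag}(\cX^2\varphi,0)$. The first $m$ components of $\nu_\kappa$ subconverge to a vector $\nu$ with $|\nu|\le1$, and $\nu=\cX\varphi/|\cX\varphi|$ if $\cX\varphi\neq0$.

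By Corollary \ref{equiv}, the upper and lower half-relaxed limits of $u_{\eta,\kappa}$ are thus a subsolution and a supersolution of $(C_\eta)$. For $\eta<0$ they lie between $V_\eta[g]$ and $V$, by Proposition \ref{minimal} and \eqref{global}. Finally, $V_\eta[g]\to V$ as $\eta\uparrow0$, by (c).
\end{proof}

\section{Sharpness of the results.}

In this section $\eta=0$, and $(x,y)$ denotes a point of $\R^2$. Consider fields $X_1=\partial_x$ and $X_j=b_j\partial_y$ for $j\ge2$, and let $\alpha=(\sum_jb_j^2)^{1/2}$. Where $\alpha>0$ and $J=(\psi_x^2+\alpha^2\psi_y^2)^{1/2}>0$, the right-hand side of \eqref{hmcf} is
\[
F[\psi]=J\Big(\partial_x\frac{\psi_x}J+\alpha\,\partial_y\frac{\alpha\psi_y}J\Big).
\]
Suppose that $\psi_y<0$, and write $\psi_x=J\sin\theta$ and $\alpha\psi_y=-J\cos\theta$. Then
\begin{equation}\label{theta}
F[\psi]=\alpha(\psi_x\theta_y-\psi_y\theta_x).
\end{equation}
Along a level curve $y=f(x)$ we have $f'=\alpha\tan\theta$. Evaluating $\alpha$ at $(x,f(x))$, we obtain
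\begin{equation}\label{graph}
F[\psi]=|\psi_y|\,\cK[f],\qquad\cK[f]=\alpha\,\frac d{dx}\arctan\frac{f'}{\alpha}.
\end{equation}

\subsection{Continuous solutions need not exist.}

\begin{teo}\label{shock}
On $\R^2$, with coordinates $(x,w)$, let
\[
X_1=\partial_x+2x\,\partial_w,\qquad X_2=w\,\partial_w .
\]
Let $g$ be bounded and continuous, with $g=w$ near the origin. There is $t_*>0$ such that, for every solution $u$ of $(C_0)$ and every $t\in(0,t_*)$, the oscillation of $u(t,\cdot)$ at the origin is at least $\frac12(t/12)^3$.

The same holds on $\R^3$, with coordinates $(x,w,\zeta)$, for the linearly independent fields $X_1$ and $X_2+\partial_\zeta$ and the datum $g(x,w)$.
\end{teo}

Both systems satisfy \eqref{H}. They also satisfy H\"ormander's condition, because $[X_1,[X_1,X_2]]=2\partial_w$. For $g\in C_c^\infty(\R^2)$ they are covered by \cite[Theorem 5.1]{DDR}. In the plane, the origin is a tangency point in the sense of almost-Riemannian geometry \cite{ABS}.

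\begin{proof}
The variable $\zeta$ does not affect the controlled equation for $(x,w)$, so $V$ and $W$ are the same in both cases. By \eqref{sandwich}, it is enough to bound $V$ from below and $W$ from above in the plane. We use the coordinates $(x,y)$ with $y=x^2-w$. Equation $(E_0)$ is invariant under this change, and
\[
X_1=\partial_x,\qquad X_2=(y-x^2)\partial_y .
\]
Fix $\rho\le1/2$ such that $g=x^2-y$ on the closure of $O=(-\rho,\rho)^2$. We shall prove that, for $0<t<t_*$,
\begin{align}
W(t,x_0,x_0^2)&\le0&&\text{for }0<x_0<\rho,\label{upper}\\
V(t,0,y)&\ge\tfrac12(t/12)^3&&\text{for }-\rho<y<0.\label{lower}
\end{align}

\emph{Proof of \eqref{upper}.} The functions $b=y-x^2$ and $k=y-x_0^2$ are coordinates near $(x_0,x_0^2)$. For $\psi=b^2+k^2$ we have $\cX\psi=2b\,(-2x,\,b+k)$. Where $b\ne0$, a unit vector $\tau$ orthogonal to $\cX\psi$ is parallel to $(b+k,2x)$, so $\tau_1=O(\sqrt\psi)$. Also
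\[
(\cX^2\psi)_{11}=O(1),\qquad(\cX^2\psi)_{12}=O(\sqrt\psi),\qquad(\cX^2\psi)_{22}=O(\psi).
\]
Hence $F[\psi]=\langle\cX^2\psi\,\tau,\tau\rangle\le C\psi$ where $b\ne0$, in a small disc around $(x_0,x_0^2)$. By lower semicontinuity, $F_*[\psi]\le C\psi$ in the whole disc.

So $\delta+Ae^{Ct}\psi$ is a smooth supersolution there, for all $\delta,A>0$. Given $\delta$, it lies above $W$ on the parabolic boundary when $A$ is large. Theorem \ref{comparison}(ii) gives $W(t,x_0,x_0^2)\le\delta$, and \eqref{upper} follows.

\emph{Proof of \eqref{lower}.} Let $\Gamma=\overline O\cap\{g\ge\frac23\rho^2\}$. Since $V$ is lower semicontinuous, there is $t_*\le\min\{T,12\rho^{2/3}\}$ such that $V\ge\rho^2/2$ on $[0,t_*)\times\Gamma$. Fix $t_0\in(0,t_*)$. For $0\le t<t_0$ and $|x|\le\rho$ put
\[
\eps=\Big(\frac{t_0-t}{12}\Big)^3,\qquad s=\sqrt{\eps+x^2}<1,\qquad f(t,x)=-\eps+\frac{s^3}3 .
\]
On the graph of $f$,
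\[
\alpha=x^2-f=s^2\Big(1-\frac s3\Big),\qquad\tan\theta=\frac{x}{s(1-s/3)},\qquad|\tan\theta|\le\frac32 .
\]
By the inequality of arithmetic and geometric means,
\[
\alpha\,\frac{d}{dx}\tan\theta=\frac\eps s+\frac{x^2}{3(1-s/3)}\ge\frac{2\eps}{3s}+\frac{s^2}3\ge\eps^{2/3}.
\]
Thus $\cK[f]\ge\frac4{13}\eps^{2/3}$, whereas $f_t=\frac14\eps^{2/3}(1-s/2)$.

Let $\varphi=f-y$ and fix $t_1<t_0$. By \eqref{graph} and compactness, $\varphi_t<F[\varphi]$ on the part of $[0,t_1]\times\overline O$ where $|\varphi|\le2\delta$, provided $\delta$ is small. Put $\mu=\frac12(t_0/12)^3\le\rho^2/2$. Let $\Theta$ be Lipschitz and nondecreasing, equal to $\inf g$ on $(-\infty,0]$ and to $\mu$ on $[\delta,\infty)$. By (V2), $\Theta(\varphi)$ is a Lipschitz subsolution in $(0,t_1)\times O$.

We check that $\Theta(\varphi)\le V$ on the parabolic boundary. This is clear where $\varphi\le0$. Where $\varphi>0$ we have $g>x^2-f\ge\frac23s^2$. At $t=0$ this gives $g\ge\mu$. A lateral boundary point with $\varphi>0$ has $|x|=\rho$ or $y=-\rho$, because $f<\rho$. It therefore lies in $\Gamma$, where $V\ge\mu$.

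Apply Theorem \ref{comparison}(ii), and let $\delta\to0$ and $t_1\to t_0$. We find that $V\ge\mu$ where $\varphi>0$, and in particular at $(t,0,y)$ for $-\rho<y<-\eps$. Letting $t_0\downarrow t$ gives \eqref{lower}.
\end{proof}

\subsection{The modulus and the exceptional set.}

\begin{teo}\label{sharp}
On $\R^2$ let $X_1=\partial_x$, $X_2=x\partial_y$ and $X_3=y\partial_y$. These fields satisfy \eqref{H} and H\"ormander's condition.
\begin{enumerate}
\item[(a)] There is a continuous subsolution $u$ of $(C_0)$ which is constant outside a compact subset of $\R^2$ and has spatial modulus $O(r\log(1/r))$, such that, for the datum $g=u(0,\cdot)$,
\[
u(t,0,0)>V(t,0,0)\qquad\text{for all }t>0 .
\]
Hence $o$ cannot be replaced by $O$ in Theorem \ref{comparison}(ii), nor in the formula of Theorem \ref{main}(b).
\item[(b)] There is $g\in C_c^\infty(\R^2)$ for which $V<W$ on a nonempty open set. Hence $0\in N$ in Theorem \ref{main}(d).
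\end{enumerate}
\end{teo}

\begin{proof}
Here $\alpha=\sqrt{x^2+y^2}$.

(a) Let $\eps_0$ be small. For $0<\eps\le\eps_0$ put $\lambda=\log(1/\eps)$, $s^2=x^2+\eps^2$ and
\[
k(\eps,x)=\frac{s^2}\lambda\log\frac{s^2}{\eps^2},\qquad D_\eps=\{(x,y):\ |y|+k(\eps,x)\le\eps\}.
\]
The function $k$ increases with $|x|$ and exceeds $\eps$ when $x^2=\eps$. So $D_\eps$ is a neighbourhood of the origin contained in $\{x^2<\eps,\ |y|\le\eps\}$. On $D_\eps$ we have $\log(s^2/\eps^2)\le2\lambda$ and
\[
k_\eps=\frac k{\eps\lambda}+\frac{2\eps}\lambda\log\frac{s^2}{\eps^2}-\frac{2x^2}{\eps\lambda},\qquad k_x=\frac{2x}\lambda\Big(1+\log\frac{s^2}{\eps^2}\Big).
\]
Hence $|k_\eps|\le2/\lambda+4\eps\le1/2$ and $|k_x|\le6|x|$ there.

Let $(x,y)\in D_{\eps_0}\setminus\{0\}$. The function $\eps\mapsto\eps-k(\eps,x)-|y|$ is negative for small $\eps$, and its derivative lies in $[\frac12,\frac32]$ wherever the function is nonnegative. It therefore has exactly one zero $E(x,y)\in(0,\eps_0]$. By the implicit function theorem, $E$ is a smooth function of $(x,|y|)$ with
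\[
\tfrac23\le\partial E/\partial|y|\le2,\qquad|E_x|\le12 .
\]
Set $E(0,0)=0$, and $E=\eps_0$ outside $D_{\eps_0}$. Then $E$ is Lipschitz on $\R^2$. So $g=E\log(1/E)$ has modulus $O(r\log(1/r))$.

We claim that $F[g]\ge1/200$ where $E<\eps_0$ and $y\ne0$. By symmetry we may take $y<0$. The level curve $E=\eps$ is then the graph of $f=k-\eps<0$, and on it
\[
\tan\theta=\frac2\lambda\,\frac x\alpha\Big(1+\log\frac{s^2}{\eps^2}\Big),\qquad|\tan\theta|\le6,\qquad\frac d{dx}\frac x\alpha=\frac{f^2-xff'}{\alpha^3}\ge\frac{f^2}{\alpha^3}.
\]
It follows that
\[
\alpha\frac d{dx}\tan\theta\ge\frac2\lambda\Big(\frac{f^2}{\alpha^2}+\frac{2x^2}{s^2}\Big)\ge\frac2{5\lambda}.
\]
For the last inequality, note that $2x^2\ge s^2$ if $|x|\ge\eps$. If $|x|\le\eps$, then $|f|\ge\eps/2$, and so $f^2\ge\alpha^2/5$. Hence $\cK[f]\ge2/(185\lambda)$. Since $|g_y|\ge\frac23(\lambda-1)\ge\lambda/2$, the claim follows from \eqref{graph}.

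Where $E<\eps_0$ and $y=0$, the function $g$ has a convex corner in $y$, so no test function touches it from above. Thus $g+t/200$ is a subsolution in $\{E<\eps_0\}$. Put
\[
u=\min\{g+t/200,\ \eps_0\log(1/\eps_0)\}.
\]
For $t>0$ this function is constant near $\{E=\eps_0\}$. By (V2) it is a subsolution of $(C_0)$, and $u(t,0,0)>0$ for $t>0$. On the other hand, the control $P=\operatorname{diag}(0,1,1)$ keeps a path which starts from the origin at rest. Hence $V(t,0,0)\le g(0,0)=0$.

(b) Let $\psi=\alpha^{5/2}-y$. Near the origin $\tan\theta=\frac52x\alpha^{-1/2}/(1-\frac52y\alpha^{1/2})$, and \eqref{theta} gives
\[
F[\psi]=\frac52\alpha^{1/2}\Big(1-\frac{x^2}{2\alpha^2}+o(1)\Big)\qquad\text{as }\alpha\to0 .
\]
Let $K=\{y\ge x^2\}$. Choose an open disc $D$ centred at the origin, so small that $\psi_y<0$ on $\overline D$, that $F[\psi]\ge\frac12|\psi|^{1/2}$ on $\overline D\setminus\{0\}$, and that $\psi<0$ on $K\cap\overline D\setminus\{0\}$. Then
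\[
w=\sgn(\psi)|\psi|^{1/2}+t/4
\]
is a subsolution in $(0,T)\times D$. Indeed, it is a classical subsolution where $\psi\ne0$, and it admits no test function where $\psi=0$. Take $g\in C_c^\infty(\R^2)$ with $g\ge0$, $g=0$ on $K$, and $g>0$ on $\overline D\setminus K$.

We first show that $V=0$ on $K$. By minimality, it is enough to check that $(\max g)\one_{\R^2\setminus K}$ is a stationary supersolution. For $f=x^2$ we have $\tan\theta=2\sgn(x)/\sqrt{1+x^2}$, so $\cK[f]<0$ for $x\ne0$. Thus $x^2-y$ is a supersolution near $\partial K\setminus\{0\}$, and (V2) and (V3) apply there. At the origin, a test function has $\varphi_t=0$, and $F_*[\varphi]\le0$ by \eqref{Fmin} with $P=\operatorname{diag}(0,1,1)$.

Next choose $\delta>0$ so that the compact set $\Gamma=\partial D\cap\{\psi\ge-\delta\}$ misses $K$. By lower semicontinuity, $V$ is bounded below by a positive constant near $[0,2t_0]\times\Gamma$ if $t_0$ is small. We may assume that $t_0^2/16<\delta$. Let
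\[
A=\{(t,x,y)\in[0,2t_0)\times\overline D:\ w\ge t_0/4\}.
\]
Then $A\subset\{\psi\ge-t_0^2/16\}$, and the section of $A$ at $t=0$ is a compact subset of $\{g>0\}$. Recall that $W\ge V\ge0$. For small $\mu>0$, the function $\max\{W,\mu\one_A\}$ therefore equals $W$ at $t=0$ and near $[0,2t_0)\times\partial D$. By (V1) and (V2), it is a subsolution of $(C_0)$ with final time $2t_0$.

The maximality of $W$ gives $W\ge\mu$ on $A$. Since $A$ is a neighbourhood of $(\frac32t_0,0,0)$, we have $V=0<W$ on a nonempty open set.
\end{proof}

\section{Appendix.}

\begin{proof}[Proof of Lemma \ref{key}]
Dividing $u$, $v$ and $\phi$ by $L$, we may assume that $L=1$. The constants in $C$ and $O(\cdot)$ depend only on $m$, $n$, $\eta_0$ and the $C^2$ norms of the fields on $\cB$. At the maximum point $(t,x,y,h)$ we write
\[
w=\frac{x+y}2,\qquad r=|h|,\qquad\Lambda=\Lambda(r),\qquad p=\frac z\eps .
\]
Thus $|p|\le1$. By \eqref{scales}, $r^2\le\gamma\eps$ and $r+\eps\le\gamma$.

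\smallskip
\emph{Step 1: the bound for $\chi$.} The condition $D_hG=0$ reads $\Lambda h=\sigma(w)p$, so $\Lambda r\le C$. With \eqref{Lambda} this gives $\Lambda\le\max\{2\gamma,C/r_0\}\le1/\eps$. Since
\[
s\Lambda(s)=\frac{r_0^2+s^2}{2\gamma}\,\frac d{ds}\log\big(1+\Lambda(s)^2\big),
\]
we obtain from \eqref{scales} that, for small $\eps$,
\[
\chi(h)\le\frac{r_0^2+r_1^2}{2\gamma}\log(1+\eps^{-2})\le C\eps^{3/2}\gamma^{-6}\le\frac\eps8 .
\]

\emph{Step 2: the jets.} We apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL} to the three functions $u(t,x)$, $-v(t,y)$ and the zero function of $(t,h)$. The bound on time derivatives required there follows from the equations. The closed superjets of the zero function have time component zero and a nonnegative matrix, so they can be dropped from the conclusion.

Set $p_1=D_xG$ and $p_2=-D_yG$. For each $\kappa>0$ we obtain a closed parabolic superjet $(\tau_1,p_1,A_1)$ of $u$ at $(t,x)$ and a closed parabolic subjet $(\tau_2,p_2,A_2)$ of $v$ at $(t,y)$. They satisfy $\tau_1-\tau_2=\phi'(t)$ and
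\begin{equation}\label{matrix}
\langle A_1\zeta_1,\zeta_1\rangle-\langle A_2\zeta_2,\zeta_2\rangle\le\langle D^2G\,\zeta,\zeta\rangle+\kappa|\zeta|^2
\end{equation}
for all $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in\R^n\times\R^n\times\R^m$. Define the horizontal jet $(q_1,S_1)$, with $S_1$ symmetric, by
\[
q_1=\sigma(x)p_1,\qquad\langle S_1a,a\rangle=\langle A_1X_a(x),X_a(x)\rangle+\langle p_1,\nabla_{X_a}X_a(x)\rangle\quad(a\in\R^m).
\]
Define $(q_2,S_2)$ in the same way from $(p_2,A_2)$ at $y$. Since $p_i=p+O(r)$, the viscosity inequalities give
\[
\phi'(t)\le F^*(q_1,S_1)-F_*(q_2,S_2)+(\eta-\eta')|p|+C\gamma .
\]
It remains to show that, for $\kappa$ small enough,
\begin{equation}\label{goal}
F^*(q_1,S_1)-F_*(q_2,S_2)\le C\gamma .
\end{equation}

\emph{Step 3: derivatives of $G$.} Let $a,b\in\R^m$ with $|a|,|b|\le1$. Dots denote derivatives at $s=0$ along the curve
\[
s\longmapsto\big(e^{sX_a}x,\ e^{sX_b}y,\ h+s(a-b)\big),
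\]
where $e^{sX}$ is the flow of $X$. Use $D_hG=0$, and apply \eqref{matrix} to the velocity of this curve with $\kappa$ small. This gives
\begin{equation}\label{curve}
\langle q_1,a\rangle-\langle q_2,b\rangle=\dot G,\qquad\langle S_1a,a\rangle-\langle S_2b,b\rangle\le\ddot G+\gamma .
\end{equation}
We have $x-w=w-y=\frac12X_h(w)+O(\eps)$ and $\dot w=\frac12X_{a+b}(w)+O(r+\eps)$. In the next formulas, fields without an argument are evaluated at $w$. Taylor's formula and $r^2\le\eps$ give
\begin{align*}
\dot z&=X_a(x)-X_b(y)-X_{a-b}-DX_h\,\dot w\\
&=\tfrac12DX_{a+b}\,X_h-\tfrac12DX_h\,X_{a+b}+O(\eps)\\
&=\tfrac12[X_h,X_{a+b}]+O(\eps),\\[1mm]
\ddot z&=DX_a\,X_a-DX_b\,X_b-DX_{a-b}\,X_{a+b}+O(r+\eps)\\
&=[X_a,X_b]+O(\gamma).
\end{align*}
Define a skew-symmetric $m\times m$ matrix $\Omega$ by
\[
\langle\Omega a,b\rangle=\tfrac12\langle p,[X_a,X_b](w)\rangle .
\]
Then $\|\Omega\|\le C$. Since $\dot G=\langle p,\dot z\rangle+\Lambda\langle h,a-b\rangle$, the first relation in \eqref{curve} yields
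\begin{equation}\label{grad}
q_1=(\Lambda I+\Omega)h+O(\eps),\qquad q_2=(\Lambda I-\Omega)h+O(\eps).
\end{equation}
Next,
\[
\ddot G=\frac{|\dot z|^2}\eps+\langle p,\ddot z\rangle+\langle D^2\chi\,(a-b),a-b\rangle .
\]
Here $|\dot z|^2/\eps\le C(r+\eps)^2/\eps\le C\gamma$, and $D^2\chi\le(\Lambda+r\Lambda')I$. Put
\[
\mathcal Q(a,b)=\Lambda|a-b|^2+2\langle\Omega a,b\rangle .
\]
By \eqref{Lambda} and \eqref{curve},
\begin{equation}\label{hess}
\langle S_1a,a\rangle-\langle S_2b,b\rangle\le\mathcal Q(a,b)+\gamma(1+\Lambda^2)|a-b|^2+C\gamma .
\end{equation}

\emph{Step 4: the case $r\le r_0$.} Here $\Lambda\le2\gamma$. Taking first $b=0$ and then $a=0$ in \eqref{hess} gives $S_1\le C\gamma I$ and $S_2\ge-C\gamma I$. Each of $F^*(q,S)$ and $F_*(q,S)$ has the form $\tr(PS)$ for some $0\le P\le I$. So \eqref{goal} holds, whatever $q_1$ and $q_2$ are.

\smallskip
\emph{Step 5: the case $r>r_0$.} Put $\vartheta=\gamma^2/\Lambda$. Then
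\[
\vartheta\le\gamma,\qquad\vartheta\le1/\Lambda,\qquad\eps\le\vartheta\Lambda r .
\]
Since $\Omega$ is skew-symmetric, $|(\Lambda I\pm\Omega)c|^2=\Lambda^2|c|^2+|\Omega c|^2$ for all $c\in\R^m$. Hence the Cayley transform
\[
R_0=(\Lambda I-\Omega)(\Lambda I+\Omega)^{-1}
\]
is orthogonal, and $\|I-R_0\|=\|2\Omega(\Lambda I+\Omega)^{-1}\|\le C/\Lambda$. Write $a=\Lambda c+\Omega c$. Then $R_0a=\Lambda c-\Omega c$, and
\begin{equation}\label{cancel}
\mathcal Q(a,R_0a)=4\Lambda|\Omega c|^2+2\langle\Lambda\Omega c+\Omega^2c,\ \Lambda c-\Omega c\rangle=0 .
\end{equation}

The matrix $R_0$ maps $(\Lambda I+\Omega)h$ to $(\Lambda I-\Omega)h$, and both vectors have length at least $\Lambda r$. So the errors in \eqref{grad} have relative size at most $C\vartheta$. For small $\eps$ it follows that $q_1,q_2\ne0$ and
\[
\Big|R_0\frac{q_1}{|q_1|}-\frac{q_2}{|q_2|}\Big|\le C\vartheta .
\]
Composing $R_0$ with a rotation in a plane, we find an orthogonal matrix $R$ with
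\[
R\frac{q_1}{|q_1|}=\frac{q_2}{|q_2|},\qquad\|R-R_0\|\le C\vartheta,\qquad\|I-R\|\le\min\Big\{2,\frac C\Lambda\Big\}.
\]
For $|a|=1$ we therefore have $(1+\Lambda^2)|a-Ra|^2\le C$. By \eqref{cancel}, we also have
\[
\mathcal Q(a,Ra)\le\Big(\Lambda\big(|a-Ra|+|a-R_0a|\big)+2\|\Omega\|\Big)\|R-R_0\|\le C\vartheta\le C\gamma .
\]
Thus \eqref{hess} gives $\langle S_1a,a\rangle-\langle S_2Ra,Ra\rangle\le C\gamma$ for every unit vector $a$. Sum this over an orthonormal basis of $q_1^\perp$, which $R$ maps to an orthonormal basis of $q_2^\perp$. The result is $F(q_1,S_1)-F(q_2,S_2)\le C\gamma$, which is \eqref{goal}.
\end{proof}

\end{document}
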